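\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}
\newcommand{\eps}{\varepsilon}

\title{Block Schwarz preconditioners for generalized locally Toeplitz sequences: a short proof of the symbol formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Rifqui, Ratnani and Serra-Capizzano for the symbols of block Schwarz preconditioners. Consider a generalized locally Toeplitz (GLT) sequence with symbol $\kappa$, whose unknowns are covered by a fixed number of intervals. Without overlap, the block Jacobi and block Gauss--Seidel preconditioners have symbol $\kappa$. With overlap, and for $\kappa$ invertible almost everywhere, the multiplicative and the two restricted Schwarz preconditioners have symbol $\kappa$. If in addition the subdomains converge, the additive one has symbol $\kappa$ divided by the multiplicity of the covering. The proof rests on a rank count for band matrices and on one lemma about approximate inverses. It treats any fixed number of subdomains at once, and it allows matrix-valued symbols and singular matrices. The theorem on the restricted methods was originally stated without the invertibility of $\kappa$, although its proof uses it. We show by an example that this hypothesis cannot be omitted.
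\end{abstract}

\section{Introduction}

Discretizing a differential equation on finer and finer meshes produces a sequence of matrices $\{A_n\}_n$ of orders $d_n\to\infty$. Schwarz methods precondition these matrices by solving local problems on subdomains and combining the results, either additively or multiplicatively \cite{TW}. For disjoint subdomains they reduce to the block Jacobi and block Gauss--Seidel methods. For overlapping subdomains there are also restricted variants, in which each unknown is updated by one subdomain only \cite{CS,NS}.

Discretization matrices very often form a generalized locally Toeplitz (GLT) sequence \cite{book,BGS1,BGS2}. Such a sequence has a symbol $\kappa(x,\theta)$, which describes the asymptotic distribution of its singular values. It is then natural to ask whether a given preconditioner inherits the symbol.

For block Jacobi and block Gauss--Seidel with a fixed number of blocks, Garoni and Serra-Capizzano showed that it does \cite[Theorems 4.1 and 4.2]{GLH}. They first assume that the relative block sizes converge, express the blocks through sampled characteristic functions up to corrections of small rank, and apply the GLT algebra. They then reach general partitions by extracting subsequences.

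Rifqui, Ratnani and Serra-Capizzano \cite[Theorems 4.1--4.4]{RRS} found the symbols of the additive, multiplicative and restricted Schwarz preconditioners. They express each local solver through the inverse of an auxiliary block Jacobi matrix. Its symbol then comes from \cite{GLH} and from the closure of the GLT class under inversion and products; the computation is written out for two subdomains. The unrestricted methods are treated for multilevel block sequences in \cite[Theorems 7.1 and 7.3]{GRS}, after preliminaries on the convergence of sets. The preconditioned sequences are studied in \cite{RRS2}.

\subsubsection*{Main Contributions}

We prove the four theorems of \cite{RRS} without computing the symbol of any block, local solver or inverse. Write $X\approx Y$ when $X-Y$ is the sum of a matrix of rank $o(d_n)$ and a matrix of norm $o(1)$. Let $\{A_n\}_n\GLT\kappa$, let $R$ be the restriction to an interval of indices, and let $B=RA_nR^T$ be the local matrix, with pseudoinverse $B^\dagger$. The argument has three steps.
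\begin{itemize}
\item We have $RA_n\approx BR$, because a band matrix couples an interval to its complement through a bounded number of rows.
\item If $\kappa$ is invertible almost everywhere (a.e.), then $B$ can be cancelled, which gives $B^\dagger RA_n\approx R$.
\item With a fixed number of subdomains, this turns every Schwarz preconditioned matrix into a diagonal one. For the additive method its entries count the subdomains containing each index. For the other three methods it is the identity.
\end{itemize}
We use neither the theorems of \cite{GLH}, nor subsequences, nor the inversion theorem for GLT sequences. The calculus of symbols enters only at the end, to read off the answer. Limits of subdomains are needed only for the additive symbol, whose formula refers to them.

Our statements differ from those of \cite{RRS} by one hypothesis. Theorem~4.4 of \cite{RRS}, on the restricted methods, is stated for every measurable $\kappa$, but its proof uses $\kappa^{-1}$. We assume there that $\kappa$ is invertible a.e., and Example~\ref{ex:counter} shows that the statement is false otherwise.

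The ingredients have precedents. The asymptotic commutation of band matrices with interval projections is a classical idea; see Arveson \cite{Arv}. The role of the small coupling blocks in Schwarz methods for band matrices is well known; see \cite{GLS}. Restrictions of GLT sequences to fixed subdomains are the subject of the reduced GLT theory \cite{Bar}. Splittings into small rank plus small norm are standard \cite[Chapter 5]{book}, and Lemma~\ref{lem:inv} is a variant of the usual arguments for pseudoinverses. Our contribution is the short route from these facts to the theorems.

\subsubsection*{Organization of the Work}

Section~\ref{sec:prec} defines the preconditioners and Section~\ref{sec:glt} recalls the background. The whole proof is in Section~\ref{sec:main}, where the theorems carry the same numbers as in \cite{RRS}. Section~\ref{sec:ex} gives two examples concerning singular symbols, and Section~\ref{sec:end} concludes.

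\section{Classical block preconditioners}\label{sec:prec}

Let $A=A_n$ be a complex matrix of order $d_n\to\infty$. All matrices and index sets below depend on $n$, and we usually omit this subscript.

Fix $\nu\ge1$. A \emph{decomposition} consists, for each $n$, of nonempty intervals of integers $J_1,\dots,J_\nu$ with union $\{1,\dots,d_n\}$. It is \emph{non-overlapping} if the intervals are pairwise disjoint. The intervals may vary arbitrarily with $n$, and any number of them may share an index. This includes the decompositions of \cite{RRS}, which are described there by partitions $(n_1,\dots,n_{3\nu-2})$ of $d_n$.

Let $R_i$ consist of the rows of the identity indexed by $J_i$, and put
\[
B_i=R_iAR_i^T,\qquad E_i=R_i^TR_i,\qquad C=\sum_{i=1}^\nu E_i .
\]
Thus $R_iR_i^T=I$, the matrix $E_i$ is the diagonal projection onto $J_i$, and $C$ is diagonal with diagonal entries in $\{1,\dots,\nu\}$.

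For the restricted methods, assign each index to exactly one of the intervals containing it. Obtain $\widehat R_i$ from $R_i$ by setting to zero the rows whose indices are not assigned to $J_i$, and let $\widehat E_i=\widehat R_i^TR_i$. This is the diagonal projection onto the indices assigned to $J_i$. Checking each diagonal entry gives
\begin{equation}\label{eq:cover}
\prod_{i=\nu}^1(I-E_i)=O,\qquad \sum_{i=1}^\nu\widehat E_i=I,\qquad \prod_{i=\nu}^1(I-\widehat E_i)=O .
\end{equation}

We write $X^\dagger$ for the Moore--Penrose pseudoinverse of $X$. Recall that $I-X^\dagger X$ is the orthogonal projection onto $\ker X$.
\begin{itemize}
\item For a non-overlapping decomposition, the \textbf{block Jacobi} and \textbf{block Gauss--Seidel} preconditioners are
\[
P_{\mathrm{BJ}}=\sum_iE_iAE_i,\qquad P_{\mathrm{BGS}}=\sum_{j\le i}E_iAE_j .
\]
\item For any decomposition, the \textbf{additive} and \textbf{multiplicative Schwarz} preconditioners are $P_\star=M_\star^\dagger$, where
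\begin{equation}\label{eq:def}
M_{\mathrm{BAS}}=\sum_{i=1}^\nu R_i^TB_i^\dagger R_i,\qquad
M_{\mathrm{BMS}}=\Bigl(I-\prod_{i=\nu}^1\bigl(I-R_i^TB_i^\dagger R_iA\bigr)\Bigr)A^\dagger .
\end{equation}
\item The \textbf{restricted} preconditioners $P_{\mathrm{BRAS}}=M_{\mathrm{BRAS}}^\dagger$ and $P_{\mathrm{BRMS}}=M_{\mathrm{BRMS}}^\dagger$ are obtained by writing $\widehat R_i^T$ in place of $R_i^T$ in \eqref{eq:def}, with the same $B_i$.
\end{itemize}
When the matrices concerned are invertible, these are the classical definitions used in \cite{RRS}.

\begin{remark}\label{rem:classical}
We recall two classical identities for non-overlapping decompositions. First, $P_{\mathrm{BAS}}=P_{\mathrm{BJ}}$, since the pseudoinverse of a block diagonal matrix is computed blockwise. Second, $P_{\mathrm{BMS}}=P_{\mathrm{BGS}}$ when $A$ and the $B_i$ are invertible. Indeed, apply the product $T$ in \eqref{eq:def} to a vector $u$, one factor at a time. The $i$th factor changes only the $i$th block, and the resulting vector $v$ satisfies $R_iAv=0$. This $v$ agrees with $Tu$ in the blocks $j\le i$ and with $u$ in the others. Hence $P_{\mathrm{BGS}}Tu+(A-P_{\mathrm{BGS}})u=0$, that is, $P_{\mathrm{BGS}}(I-T)A^{-1}=I$.
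\end{remark}

\section{Overview of the GLT Tools}\label{sec:glt}

\textbf{Small rank plus small norm.}
Let $\|\cdot\|$ be the spectral norm. For a sequence of matrices $X=X_n$, possibly rectangular, with at most $d_n$ rows and columns, consider splittings
\begin{equation}\label{eq:split}
X=L+S,\qquad \rank L\le\eps d_n,\qquad \|S\|\le c\qquad\text{for all large }n .
\end{equation}
We call $X$ \emph{sparsely unbounded} (s.u.) if for every $\eps>0$ there is such a splitting for some constant $c=c(\eps)$. We call $X$ \emph{negligible} if one can always take $c=\eps$. Letting $\eps$ tend to zero slowly with $n$, we see that $X$ is negligible exactly when $X=L+S$ with $\rank L=o(d_n)$ and $\|S\|\to0$. For matrices of order $d_n$, the singular value decomposition (SVD) shows that the negligible sequences are the usual zero-distributed ones.

We write $X\approx Y$ if $X-Y$ is negligible. Both classes are closed under sums. Moreover,
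\[
(L+S)(L'+S')=\bigl[L(L'+S')+SL'\bigr]+SS',
\]
and the bracket has rank at most $\rank L+\rank L'$. So a product of s.u.\ sequences is s.u., and it is negligible if one factor is. We use the consequences freely: relations $\approx$ may be added, they may be multiplied on either side by an s.u.\ sequence, and relations between s.u.\ sequences may be multiplied together. Also, if $X\approx Y$ and $Y$ is s.u., then $X$ is s.u.

\medskip\noindent
\textbf{GLT sequences.}
Fix $s\ge1$ and suppose that $d_n=sm_n$. For $a:[0,1]\to\mathbb C$, and for a trigonometric polynomial $f(\theta)=\sum_kf_ke^{\mathrm ik\theta}$ with coefficients in $\mathbb C^{s\times s}$, set
\[
D_n(a)=\operatorname{diag}\bigl(a(j/m_n)\bigr)_{j=1}^{m_n}\otimes I_s,\qquad T_n(f)=[f_{j-k}]_{j,k=1}^{m_n}.
\]

\begin{definition}\label{def:glt}
Let $\kappa:[0,1]\times[-\pi,\pi]\to\mathbb C^{s\times s}$ be measurable. We write $\{A_n\}_n\GLT\kappa$ if there are numbers $\eps_q\to0$ and finite sums $\sum_l a_{l,q}(x)f_{l,q}(\theta)$ tending to $\kappa$ a.e.\ as $q\to\infty$, with $a_{l,q}$ continuous a.e.\ and $f_{l,q}$ trigonometric polynomials, such that for each $q$ and all large $n$
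\begin{equation}\label{eq:glt}
A_n=\sum_lD_n(a_{l,q})T_n(f_{l,q})+L+S,\qquad \rank L\le\eps_qd_n,\qquad\|S\|\le\eps_q .
\end{equation}
\end{definition}

This is one of the standard equivalent definitions; see \cite[Chapter 8]{book} and \cite{BGS1}. Allowing $f_{l,q}\in L^1$, as in \cite[Definition 2.3]{GLH}, gives the same class, because trigonometric polynomials are dense in $L^1$ and $T_n(f)$ has trace norm $O(d_n\|f\|_{L^1})$.

We quote two basic properties of a sequence $\{A_n\}_n\GLT\kappa$ from \cite{book,BGS1}.

\smallskip\noindent
\textbf{G1.} For every continuous function $F$ on $\mathbb R$ with compact support,
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\sigma_j(A_n))
=\frac1{2\pi s}\int_0^1\!\!\int_{-\pi}^{\pi}\sum_{j=1}^sF\bigl(\sigma_j(\kappa(x,\theta))\bigr)\,d\theta\,dx ,
\]
where the $\sigma_j$ are the singular values.

\smallskip\noindent
\textbf{G2.} If $b:[0,1]\to\mathbb C$ is continuous a.e.\ and $X_n\approx A_nD_n(b)$, then $\{X_n\}_n\GLT b\kappa$. In particular, $X_n\approx A_n$ implies $\{X_n\}_n\GLT\kappa$.

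\smallskip
The limit in G1 is a probability distribution on $[0,\infty)$. Hence, given $\eps>0$, there is $c$ such that eventually at most $\eps d_n$ singular values of $A$ exceed $c$. By the SVD, \emph{$A$ is s.u.} If $\kappa$ is invertible a.e., the limit has no atom at $0$, so we can also arrange that at most $\eps d_n$ singular values lie below $1/c$. The SVD then gives
\begin{equation}\label{eq:Adag}
A^\dagger\text{ is s.u.},\qquad AA^\dagger\approx I\approx A^\dagger A\qquad(\kappa\text{ invertible a.e.}).
\end{equation}

\section{One-Level GLT Sequences}\label{sec:main}

Throughout this section $\{A_n\}_n\GLT\kappa$, with $s\ge1$ arbitrary, and $J_1,\dots,J_\nu$ is a decomposition with $\nu$ fixed. The first lemma is pure linear algebra. We apply it first to the local matrices and then to the preconditioners.

\begin{lemma}\label{lem:inv}
Let $X$ and $Y$ be square matrices of the same order, at most $d_n$. If $Y$ is s.u.\ and $XY\approx I$, then $X^\dagger X\approx I$ and $X^\dagger\approx Y$.
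\end{lemma}

\begin{proof}
Write $XY=I+S+L$ with $\|S\|\to0$ and $\rank L=o(d_n)$. For large $n$ put $Y'=Y(I+S)^{-1}$ and $L'=L(I+S)^{-1}$. Then $Y'\approx Y$, since $Y$ is s.u., and $XY'=I+L'$. It follows that $\rank(I-X^\dagger X)=\dim\ker X\le\rank L'=o(d_n)$. Therefore
\[
Y'-X^\dagger=(I-X^\dagger X)Y'+X^\dagger L'
\]
also has rank $o(d_n)$.
\end{proof}

\begin{lemma}\label{lem:local}
For $i=1,\dots,\nu$ we have
\begin{itemize}
\item[(a)] $R_iA\approx B_iR_i$;
\item[(b)] $B_i^\dagger R_iA\approx R_i$, provided that $\kappa$ is invertible a.e.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The difference is $R_iA(I-E_i)$. Fix $q$ and write \eqref{eq:glt} as $A=H+L+S$. The matrix $H$ is banded: $H_{jk}=0$ for $|j-k|>w$, with $w$ independent of $n$. Since $J_i$ is an interval, only the first $w$ and the last $w$ rows of $R_iH(I-E_i)$ can be nonzero. So $R_iA(I-E_i)$ is a matrix of rank at most $2w+\eps_qd_n$ plus a matrix of norm at most $\eps_q$. As $d_n\to\infty$ and $\eps_q$ is arbitrarily small, it is negligible.

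(b) By \eqref{eq:Adag} the sequence $Y=R_iA^\dagger R_i^T$ is s.u., and by (a) and \eqref{eq:Adag} we have $B_iY\approx R_iAA^\dagger R_i^T\approx I$. Lemma~\ref{lem:inv} shows that $B_i^\dagger$ is s.u.\ and that $B_i^\dagger B_i\approx I$. Multiplying (a) by $B_i^\dagger$ now gives $B_i^\dagger R_iA\approx B_i^\dagger B_iR_i\approx R_i$.
\end{proof}

Part (a) alone settles the non-overlapping case.

\begin{theorem}\label{thm:non}
Let $\kappa$ be arbitrary and let the decomposition be non-overlapping. Then
\[
\{P_\star\}_n\GLT\kappa,\qquad\star\in\{\mathrm{BJ},\mathrm{BGS},\mathrm{BAS}\}.
\]
The same holds for $\star=\mathrm{BMS}$ whenever its classical formula is defined, that is, when $A$ and the $B_i$ are invertible.
\end{theorem}

\begin{proof}
For $i\ne j$, Lemma~\ref{lem:local}(a) gives $E_iAE_j\approx R_i^TB_iR_iE_j=O$. Since $A=\sum_{i,j}E_iAE_j$, we get $P_{\mathrm{BJ}}\approx A\approx P_{\mathrm{BGS}}$. Apply G2 and Remark~\ref{rem:classical}.
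\end{proof}

The next three theorems allow any overlap and do not require any of the matrices to be invertible. For $\kappa$ invertible a.e., Lemma~\ref{lem:local}(b) gives
\begin{equation}\label{eq:key}
R_i^TB_i^\dagger R_iA\approx E_i,\qquad \widehat R_i^TB_i^\dagger R_iA\approx\widehat E_i .
\end{equation}
The right-hand sides are bounded, so all these sequences are s.u.\ and we may substitute \eqref{eq:key} in sums and products.

\begin{theorem}\label{thm:add}
Let $\kappa$ be invertible a.e. Then $P_{\mathrm{BAS}}\approx AC^{-1}$. Suppose also that $\min J_i/d_n\to\alpha_i$ and $\max J_i/d_n\to\beta_i$ for each $i$, as happens when $J_i$ indexes the grid points of a fixed subdomain $[\alpha_i,\beta_i]$. If $a_i$ is the characteristic function of $\Omega_i=[\alpha_i,\beta_i]$, then
\[
\{P_{\mathrm{BAS}}\}_n\GLT\frac{\kappa}{\sum_{i=1}^\nu a_i}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $M_{\mathrm{BAS}}A\approx C$. Since $\|C^{-1}\|\le1$, Lemma~\ref{lem:inv} applies to $X=M_{\mathrm{BAS}}$ and $Y=AC^{-1}$, and gives $P_{\mathrm{BAS}}\approx AC^{-1}$.

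The closed intervals $\Omega_i$ cover $[0,1]$, because the $J_i$ cover all indices. So $b=1/\sum_ia_i$ is a well-defined step function. The $k$th diagonal entries of $E_i$ and $D_n(a_i)$ agree unless $k/d_n$ is within $o(1)$ of $\alpha_i$ or $\beta_i$. Hence $C^{-1}-D_n(b)$ has rank $o(d_n)$. Thus $P_{\mathrm{BAS}}\approx AD_n(b)$, and G2 applies.
\end{proof}

\begin{theorem}\label{thm:mul}
Let $\kappa$ be invertible a.e. Then $\{P_{\mathrm{BMS}}\}_n\GLT\kappa$.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, \eqref{eq:Adag} and \eqref{eq:cover},
\[
M_{\mathrm{BMS}}A\approx I-\prod_{i=\nu}^1(I-E_i)=I .
\]
Lemma~\ref{lem:inv} with $Y=A$ gives $P_{\mathrm{BMS}}\approx A$, and G2 applies.
\end{proof}

\begin{theorem}\label{thm:res}
Let $\kappa$ be invertible a.e. Then $\{P_\star\}_n\GLT\kappa$ for $\star\in\{\mathrm{BRAS},\mathrm{BRMS}\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, \eqref{eq:Adag} and \eqref{eq:cover},
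\[
M_{\mathrm{BRAS}}A\approx\sum_{i=1}^\nu\widehat E_i=I,\qquad
M_{\mathrm{BRMS}}A\approx I-\prod_{i=\nu}^1(I-\widehat E_i)=I .
\]
Lemma~\ref{lem:inv} with $Y=A$ gives $P_\star\approx A$, and G2 applies.
\end{proof}

\begin{remark}[Several levels]\label{rem:multi}
The proof carries over to $d$-level sequences, for which Definition~\ref{def:glt}, G1 and G2 take the same form on $[0,1]^d\times[-\pi,\pi]^d$ \cite{BGS2}. Now $s$ unknowns are attached to each point of a rectangular grid whose sides all tend to infinity. Let $J_1,\dots,J_\nu$ be sets of grid points covering the grid, and let $\partial J_i$ consist of the points of $J_i$ with a grid neighbor outside $J_i$. Assume that $\#\partial J_i=o(d_n)$.

In Lemma~\ref{lem:local}(a), the matrix $H$ couples only points at grid distance at most $w$. A grid path leaving $J_i$ meets $\partial J_i$, so each nonzero row of $R_iH(I-E_i)$ belongs to a point within distance $w$ of $\partial J_i$. The bound $2w$ thus becomes $s(2w+1)^d\,\#\partial J_i=o(d_n)$. With this change, the proofs of Theorems~\ref{thm:non}, \ref{thm:mul} and \ref{thm:res}, and of the first assertion of Theorem~\ref{thm:add}, apply as written. The additive symbol follows as well if the $J_i$ are the grid points of fixed Peano--Jordan measurable sets $\Omega_i$ covering $[0,1]^d$, since then $C^{-1}=D_n(b)$ with $b=1/\sum_ia_i$ continuous a.e.
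\end{remark}

\section{Examples}\label{sec:ex}

The first example shows that Theorem~\ref{thm:res} needs its hypothesis on $\kappa$, even for block tridiagonal matrices for which all the inverses exist. The second describes a case in which that hypothesis can be dropped.

\begin{example}[Failure for a singular symbol]\label{ex:counter}
Take $s=1$, $d_n=4n$ and
\[
A_n=\frac1n\begin{bmatrix}1&0&0&0\\0&1&1&0\\0&0&1/n&1\\0&0&0&1\end{bmatrix}\otimes I_n .
\]
Since $\|A_n\|\to0$, we have $\{A_n\}_n\GLT0$. Let $J_1$ consist of blocks $1,2,3$ and $J_2$ of blocks $2,3,4$. Assign blocks $1,2$ to $J_1$ and blocks $3,4$ to $J_2$. In the notation of \cite{RRS}, this is the case $\nu=2$ with $n_1=n_2=n_3=n_4=n$.

The matrices $A$, $B_1$ and $B_2$ are triangular and invertible. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb C^4$ and put $N=n\,e_2e_4^T\otimes I_n$. Back substitution gives
\[
\widehat R_1^TB_1^{-1}R_1A=\widehat E_1-N,\qquad \widehat R_2^TB_2^{-1}R_2A=\widehat E_2 .
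\]
As $(I-\widehat E_2)(I-\widehat E_1+N)=N$, both restricted methods have $M_\star A=I-N$. Since $N^2=O$,
\[
P_{\mathrm{BRAS}}=P_{\mathrm{BRMS}}=A(I+N)=A+e_2e_4^T\otimes I_n .
\]
One quarter of the singular values of this matrix tend to $1$. By G1, neither preconditioning sequence has symbol $0$.
\end{example}

\begin{example}[Band matrices]\label{ex:band}
Let $\{A_n\}_n\GLT\kappa$ with $\kappa$ arbitrary, and suppose that $(A_n)_{jk}=0$ for $|j-k|>w_n$, where $w_n=o(d_n)$. Assume that $A$, the $B_i$ and $M_\star$ are invertible. The row count in Lemma~\ref{lem:local}(a) shows that $B_i^{-1}R_iA-R_i=B_i^{-1}R_iA(I-E_i)$ has rank at most $2w_n$.

Put $G=C$ for $\star=\mathrm{BAS}$ and $G=I$ for the other three Schwarz methods. Replacing one summand or factor at a time gives $\rank(M_\star A-G)\le2\nu w_n$. Therefore
\[
P_\star-AG^{-1}=P_\star(G-M_\star A)G^{-1}
\]
has rank at most $2\nu w_n=o(d_n)$. In this setting, Theorems~\ref{thm:add}--\ref{thm:res} thus hold without the invertibility of $\kappa$.
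\end{example}

\section{Conclusions}\label{sec:end}

For a fixed number of subdomains, the symbol formulas of \cite{RRS} come from the single relation $R_iA\approx B_iR_i$. It gives the non-overlapping case at once. When $\kappa$ is invertible a.e., Lemma~\ref{lem:inv} reduces the overlapping cases to identities between diagonal matrices. Apart from the final reading of the symbol, the argument uses only two features of a GLT sequence: it can be approximated by band matrices, and few of its singular values are very large or, for $\kappa$ invertible a.e., very small.

\end{document}
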